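# How Far Is PEFT from Full Fine-Tuning? A Sharp, Width-Free Gap in Function Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter-Efficient Fine-Tuning (PEFT) trains $k$ parameters in place of the $d$ weights trained by Full Fine-Tuning (FFT). Liu et al. (2025) showed that the weights reachable by PEFT form a null set. This leaves open whether PEFT can approximate the functions computed by FFT. We settle this question for fully connected and residual networks of fixed depth, with arbitrary pre-trained weights of bounded operator norm and any non-affine Lipschitz activation. Suppose that $k\le\kappa d$ with $\kappa<1$, and that the update is a polynomial of degree $D$ in the trainable parameters. Then almost all FFT models lie at $L^2$ distance at least $D^{-\kappa/(1-\kappa)-o(1)}$ from every norm-bounded PEFT model, with constants independent of the width. For ReLU networks, no norm bound on the PEFT update is needed. An explicit method attains the exponent, and the threshold $\kappa=1$ is sharp. In particular, LoRA of rank $0.99n$ in every layer of a width-$n$ ReLU network leaves an error that does not vanish as $n$ grows.

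## 1 Introduction

PEFT methods adapt a pre-trained network through a small set of parameters. LoRA [1], for example, restricts each weight update to have low rank. A basic question is how much expressive power such restrictions cost.

Liu et al. [2] describe a PEFT method by a continuously differentiable map $g:\mathbb R^k\to\mathbb R^d$. Their main theorem, that PEFT is a strict subset of FFT, is proved by showing that the image of $g$ has measure zero. This is a statement about weights, and it gives no lower bound on any loss. A null set can be dense. It can also realize every function of the model: in a deep linear network with invertible weights, tuning one layer is as expressive as tuning all of them. Even a positive distance at each fixed width could disappear as the width grows.

We prove a separation between functions that survives at large width, and we determine its dependence on the complexity of $g$. Our contributions are the following.

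- We prove that every polynomial PEFT method with at most $\kappa d$ parameters, $\kappa<1$, stays a width-independent distance away from almost all FFT models. For piecewise polynomial activations this holds for unbounded updates, and even if the adapted network is a constant factor deeper and wider.
- We prove that the best error achievable at degree $D$ is $D^{-\kappa/(1-\kappa)+o(1)}$, by constructing a method that matches the lower bound.
- We identify the cause of the gap. After a generic update of any norm-bounded pre-trained network, all but an arbitrarily small fraction of the $d$ weight directions change the function at a width-independent rate.

## 2 A Bird's-eye View of the Setting

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. Fix a depth $L\ge1$, constants $M\ge1$ and $\tau>0$, and a 1-Lipschitz function $\sigma$ that is not affine. The network of width $n$ is
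$$h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\lambda h_{l-1}+\sigma(z_l),\qquad f_\theta(x)=h_L\in\mathbb R^n .$$
Here $\lambda=0$ gives a fully connected network and $\lambda=1$ a residual one. There are $d=Ln^2$ weights.

The input $x\in\mathbb R^n$ is an $M$-Lipschitz function of a standard Gaussian vector $\zeta$, with $|\mathbb Ex|\le M\sqrt n$ and $\operatorname{Cov}(x)\succeq M^{-2}I$. Examples are well-conditioned Gaussians and the uniform law on $[0,1]^n$. We measure error per output coordinate:
$$\|u\|_{L^2}^2=\frac1n\,\mathbb E_x|u(x)|^2,\qquad \operatorname{dist}(f,\mathcal H)=\inf_{u\in\mathcal H}\|f-u\|_{L^2}.$$

**Full fine-tuning** may change every weight. The pre-trained point $\theta_0$ is arbitrary, subject to $\|W_l^0\|\le M$ and $|b_l^0|\le M\sqrt n$. To give "almost all FFT models" a quantitative meaning, we draw $\theta$ by
$$W_l=W_l^0+\frac{\tau}{\sqrt n}G_l,\qquad b_l=b_l^0, \tag{1}$$
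where the $G_l$ are independent standard Gaussian matrices. Each layer moves by about $2\tau$ in operator norm, and $\tau$ may be as small as we like.

**Parameter-efficient fine-tuning** uses weights and biases of the form $\theta_0+g(\Phi)$ with $\Phi\in\mathbb R^k$. A *PEFT family of size $k$ and degree $D\ge1$* is any set
$$\mathcal F_{peft}\subseteq\{f_{\theta_0+g(\Phi)}:\ g\in\mathcal M,\ \Phi\in\mathbb R^k\},$$
where $\mathcal M$ is a list of at most $4^d$ polynomial maps of degree at most $D$. The list may depend on $\theta_0$ and on the input law. Both $g\in\mathcal M$ and $\Phi$ may be chosen after seeing the target, so learned sparsity masks and learned rank allocations are included.

Constants $c,C>0$ may change from line to line. They depend on $\sigma,L,M,\tau$ and on the fixed quantities $\kappa,\gamma,R,\delta$ of the statement at hand. They never depend on $n$, $\theta_0$, the input law, $\mathcal M$, $D$ or the accuracy $\varepsilon$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly over $\theta_0$ and the input law.

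## 3 Theory

We first state the gap between PEFT and FFT (Theorem 1) and show that its exponent is optimal (Theorem 2). The gap follows from a bound on the proportion of FFT models that any family of functions can approximate (Theorem 3). That bound rests on a lower bound for the spectrum of the Fisher matrix (Theorem 4).

**Theorem 1** *(Width-Free Gap Between PEFT and FFT).* Fix $\kappa\in(0,1)$, $\gamma>\kappa/(1-\kappa)$ and $R\ge1$. Let $\mathcal F_{peft}$ have size $k\le\kappa d$ and degree $D$. Assume one of the following:

- (a) $\sigma$ is piecewise polynomial with finitely many pieces;
- (b) the members of $\mathcal F_{peft}$ are given by parameters $\theta_0+g(\Phi)$ with $\|W_l\|\le R$ and $|b_l|\le R\sqrt n$.

Then w.h.p. over (1), uniformly in the family and in $D$ (proof in Appendix B.1),
$$\operatorname{dist}(f_\theta,\mathcal F_{peft})\ \ge\ c\,D^{-\gamma}. \tag{2}$$
In case (a), the same holds if the polynomial maps generate the parameters of any other feedforward network with activation $\sigma$, at most $R$ layers and at most $Rn$ units per layer. Skip connections and an affine readout are allowed.

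Take labels $y=f_\theta(x)$ and the squared loss. FFT then has optimal risk zero, while every PEFT model has risk at least $c^2D^{-2\gamma}$, whatever the training algorithm and the amount of data. Since $\|f_\theta-f_{\theta_0}\|_{L^2}\le C$ w.h.p., a method of bounded degree misses a constant fraction of the change made by FFT.

The condition $\kappa<1$ is sharp, because $k=d$ parameters give zero error. The linear example in the introduction shows that affine $\sigma$ must be excluded. The dependence on $D$ is also necessary.

**Theorem 2** *(A PEFT Method Attaining the Exponent).* Fix $\kappa\in(0,1)$ and $0<\gamma<\kappa/(1-\kappa)$. For each fixed $D\ge1$ and all large $n$, there is a PEFT family of size $k\le\kappa d$ and degree $D$ such that, w.h.p. (proof in Appendix B.2),
$$\operatorname{dist}(f_\theta,\mathcal F_{peft})\ \le\ C\,D^{-\gamma}.$$
The family uses a single map $g$ and satisfies (b) with $R=M+4\tau$.

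Thus the optimal error at large width is
$$D^{-\kappa/(1-\kappa)+o(1)}\qquad(D\to\infty).$$
The exponent does not depend on the depth, the activation or the pre-trained weights.

For the next statement, if $X$ is a matrix of inputs, $u(X)$ denotes the result of applying $u$ to each column.

**Theorem 3** *(Small Families Miss Most of FFT).* For every $\delta\in(0,1)$ there are an integer $A\ge L$, a constant $C$ and a high-probability event $\mathcal G$ with the following property. Put $N=An$. For all large $n$, every family $\mathcal H$ of square-integrable functions and every $\varepsilon\in(0,1]$ satisfy (proof in Appendix B.3)
$$\mathbb P\big(\theta\in\mathcal G,\ \operatorname{dist}(f_\theta,\mathcal H)<\varepsilon\big)\ \le\ C^d\,\varepsilon^{(1-\delta)d}\,\mathcal N(\mathcal H,\varepsilon). \tag{3}$$
Here $\mathcal N(\mathcal H,\varepsilon)$ is the supremum, over $X\in\mathbb R^{n\times N}$, of the number of Frobenius balls of radius $\varepsilon\sqrt{nN}$ needed to cover $\{u(X):u\in\mathcal H,\ |u(X)|\le C\sqrt{nN}\}$.

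For a single function, $\mathcal N\le1$. So the law of $f_\theta$ has nearly $d$ dimensions at every scale below a constant. It matters that only $O(n)$ inputs are used. A ReLU network has just $C^d$ activation patterns on so few inputs, which is why unbounded updates cost no factor of $\log n$ in Theorem 1.

Set $\sigma'=0$ where $\sigma$ is not differentiable, and let $\Lambda_l(x)=\operatorname{diag}\sigma'(z_l(x))$. The Jacobian of the output with respect to $z_l$ is
$$J_l(x)=(\lambda I+\Lambda_LW_L)\cdots(\lambda I+\Lambda_{l+1}W_{l+1})\Lambda_l .$$
The Fisher matrix $F$ is the $d\times d$ matrix whose quadratic form on weight directions $\Delta=(\Delta_1,\dots,\Delta_L)$ is
$$F[\Delta]=\mathbb E_xF_x[\Delta],\qquad F_x[\Delta]=\Big|\sum_{l=1}^LJ_l(x)\Delta_lh_{l-1}(x)\Big|^2 .$$

**Theorem 4** *(Almost Every Weight Direction Matters).* For every $\delta>0$ there is $c>0$ such that, w.h.p. over (1), at most $\delta d$ eigenvalues of $F$ are smaller than $c$. Moreover, w.h.p. $\operatorname{tr}\operatorname{Cov}(h_l)\ge cn$ for all $l$ (proof in Appendix B.4).

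No incoherence or genericity is required of $\theta_0$. Its neurons may be duplicated, and its layers may be tied or zero.

## 4 Comparison Between FFT and Specific PEFT Methods

**LoRA.** A matrix of rank at most $r$ is specified by $r$ spanning rows and the coefficients of the other rows. Rank-$r$ LoRA on all layers, with trained biases, therefore has degree $2$ and size $Lr(2n-r)+Ln$, and uses at most $2^{Ln}$ maps. If $r\le(1-\alpha)n$, the size is at most $(1-\alpha^2+o(1))d$. Theorem 1 gives a constant gap for every $\alpha>0$.

**Deeper frozen networks.** If LoRA is applied to a frozen ReLU network of width $n$ and fixed depth $L'$, vanishing error on the targets (1) requires
$$L'r(2n-r)\ge(1-o(1))Ln^2 .$$
Zeng and Lee [3] show that rank $\lceil n/\lfloor L'/L\rfloor\rceil$ generically suffices for exact representation of fully connected targets on a bounded domain. When $L$ divides $L'$, allowing a vanishing error saves at most a factor $2+o(1)$ in rank. When $L'=L$, it saves nothing asymptotically.

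**Sparse and hybrid methods.** Updating any $\kappa d$ weights, chosen with knowledge of the target, is a family of degree $1$ with at most $2^d$ maps. Bias tuning, subspace training, Kronecker factorizations and sparse-plus-low-rank updates have degree at most $2$. Theorem 1 applies to all of them.

**Arbitrary smooth maps.** For a general $C^1$ map, as in [2], no gap is possible, since a smooth curve can be dense in $\mathbb R^d$. The strict inclusion nevertheless holds for functions: if $k\le\kappa d$, then w.h.p. $f_\theta$ differs in $L^2$ from every $f_{\theta_0+g(\Phi)}$. Indeed, for fixed $n$, the functions with $\Phi$ in a given ball have an $\varepsilon$-net of size $O(\varepsilon^{-k})$. Apply (3) with $1-\delta>\kappa$ to each net point, let $\varepsilon\to0$, and take a countable union of balls.

## 5 Related Work

**Expressive power of PEFT.** Theorem 1 strengthens the subset theorem of Liu et al. [2] for the networks of Section 2. Zeng and Lee [3] give sufficient LoRA ranks, upper bounds on the error for ReLU networks, and the exact error for linear networks. They also observe that their parameter count is within a factor of two of the target's. Li et al. [4] classify the images of PEFT maps in weight space. Lower bounds on error are known for attention probabilities [5] and for the calibration error of a single layer [6]. The latter work also uses finite unions of polynomial images and the spanning-row description of low-rank matrices. Our bound concerns the output of the whole network, where layers may compensate for one another.

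The closest sharp result for general parameter generators is due to Zhang [7]. It determines the worst-case rate for Hölder targets under affine generators, and notes that nonlinear generators need a separate complexity budget. We use the degree as that budget, and our targets are the FFT models themselves.

**Covering numbers.** Counting sign patterns to prove approximation lower bounds goes back to Warren [8]. We use the form in [9] and the layer-by-layer counting of [10]. Lemma 1 is an elementary version of known covering bounds for polynomial images [11]. Ou and Bölcskei [12] give tight covering numbers for entire classes of ReLU networks. Theorem 3 instead concerns typical models near a prescribed network.

**Fisher spectra.** Conditions for the Fisher matrix to have full rank are studied in [13, 14], and its spectrum at random initialization in [15, 16]. The comparison matrix in our proof of Theorem 4 is the Kronecker approximation of Martens and Grosse [17]. We also use the Gaussian conditioning technique of [18]. Separating the affine part of a kernel and centering the features are familiar from [19, 20].

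## Conclusion

For wide nonlinear networks, saving any fixed fraction of the parameters with a method of bounded degree costs a fixed amount of accuracy on almost all FFT targets. A more complex parametrization reduces this cost at the rate $D^{-\kappa/(1-\kappa)+o(1)}$, and no faster. In this setting, PEFT can match FFT only on tasks whose updates are atypical.

## Appendix A: Limitations

The depth is fixed, and the input, hidden and output dimensions are equal. We do not treat attention layers or scalar outputs, whereas the measure-zero statement of [2] applies to any architecture. The constants are not explicit and may deteriorate quickly with the depth or as $\kappa\to1$. The exponent of $D$ is sharp, but a factor $D^{o(1)}$ remains undetermined. For activations that are not piecewise polynomial, we need the norm bound (b). The measure (1) describes generic updates. We report no experiments and make no claim that particular downstream tasks follow it.

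## Appendix B: Proofs

Theorem 1 uses Theorem 3, which uses Theorem 4. Theorem 2 is independent of the others. We use the following standard facts.

- **(T1)** A 1-Lipschitz function of a standard Gaussian vector is subgaussian about its mean, with variance proxy $1$. The Gaussian Poincaré inequality states that $\operatorname{Var}\varphi\le\mathbb E|\nabla\varphi|^2$.
- **(T2)** W.h.p. $\|G_l\|\le3\sqrt n$. If $N\ge n$ and an $n\times N$ matrix has independent centered columns whose unit marginals are subgaussian with bounded proxy, then its norm is at most $C\sqrt N$ w.h.p.
- **(T3)** A ball of radius $R$ in an $m$-dimensional normed space splits into at most $(1+4R/t)^m$ sets of diameter at most $t$. A Euclidean ball of radius $R\sqrt m$ meets at most $C(R)^m$ unit lattice cubes. Both follow by comparing volumes.
- **(T4)** [8, 9] If $s\ge k$, then $s$ polynomials of degree at most $D$ in $k$ variables realize at most $(8eDs/k)^k$ sign vectors in $\{-,0,+\}^s$.

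If the weights have bounded operator norms and the biases have norm $O(\sqrt n)$, induction over the layers and (T1) give
$$h_l,\ z_l\text{ are }C\text{-Lipschitz in }\zeta,\qquad \operatorname{Cov}(h_l)\preceq CI,\qquad \mathbb E_x\big(|h_l|^4+|z_l|^4\big)\le Cn^2,\qquad \|J_l(x)\|\le C. \tag{4}$$
Whenever we condition on some of the $G_l$, we restrict to the high-probability event that their norms are at most $3\sqrt n$.

### B.1 Width-Free Gap Between PEFT and FFT

**Lemma 1.** Let $P:\mathbb R^k\to\mathbb R^m$ be polynomial of degree at most $D$, with $k\le m$, and let $\varepsilon\le1$. The part of its image in a ball of radius $R\sqrt m$ splits into at most $C(R)^m(D/\varepsilon)^k$ sets of diameter at most $\varepsilon\sqrt m$.

*Proof.* By (T3), it suffices to treat one unit cube. Divide each side into $\lceil1/\varepsilon\rceil$ equal intervals. The position of $P(\Phi)$ in this grid is determined by the signs of $s$ polynomials $P_i(\Phi)-t$, where $m\le s\le3m/\varepsilon$. By (T4) and $(m/k)^k\le e^m$, there are at most $C^m(D/\varepsilon)^k$ positions. ∎

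*Proof of Theorem 1.* Choose $\delta>0$ with $\gamma(1-\kappa-2\delta)\ge\kappa$, and apply Theorem 3 with this $\delta$. Let $\varepsilon\le1/2$. We show in both cases that, for large $n$,
$$\mathbb P\big(\theta\in\mathcal G,\ \operatorname{dist}(f_\theta,\mathcal F_{peft})<\varepsilon\big)\le\big(C\,D^{\kappa}\varepsilon^{1-\kappa-2\delta}\big)^d. \tag{5}$$
For $\varepsilon=cD^{-\gamma}$ with $c$ small, the right side is at most $e^{-d}$, which proves (2).

*Case (a).* Fix $X\in\mathbb R^{n\times N}$. A *pattern* records the position of every pre-activation, on every column of $X$, relative to the breakpoints of $\sigma$. We count patterns over the entire parameter space of the adapted network, which has dimension $p=O(d)$.

Given the pattern of the earlier layers, the $O(nN)=O(d)$ pre-activations of the next layer agree with fixed polynomials of bounded degree in the parameters. Apply (T4), padding the list so that $p\le s=O(d)$, and use $(s/p)^p\le e^s$. The pattern has at most $C^d$ extensions to this layer. As the depth is bounded, there are at most $C^d$ patterns in total.

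On each pattern, the output matrix agrees with a polynomial of bounded degree in the parameters. Hence $\{u(X):u\in\mathcal F_{peft}\}$ lies in a union of at most $C^d$ polynomial images of $\mathbb R^k$, each of degree at most $CD$. Lemma 1, with $m=nN\ge d$, gives
$$\mathcal N(\mathcal F_{peft},\varepsilon)\le C^d(D/\varepsilon)^k .$$
Now (3) implies (5). The argument used only that the adapted network has bounded depth and $O(n)$ units, so it also proves the last assertion of the theorem.

*Case (b).* Write $z_l=W_l(h_{l-1}-\mathbb Eh_{l-1})+\mathbb Ez_l$. For two parameter vectors satisfying (b), the covariance bound in (4) gives
$$\|z_l'-z_l\|_{L^2}\le\frac{C|W_l'-W_l|+|\mathbb Ez_l'-\mathbb Ez_l|}{\sqrt n}+R\,\|h'_{l-1}-h_{l-1}\|_{L^2}.$$
By induction, the two output functions are within distance
$$\frac C{\sqrt n}\sum_l\big(|W_l'-W_l|+|\mathbb Ez_l'-\mathbb Ez_l|\big).$$
The weights lie in a ball of radius $C\sqrt n$ in $\mathbb R^d$, and the means lie in such a ball in $\mathbb R^{Ln}$. Partition the weights by Lemma 1, after rescaling, and the means by (T3). This gives an $\varepsilon$-net of $\mathcal F_{peft}$ in $L^2$ of size at most $C^d(D/\varepsilon)^k\varepsilon^{-Ln}$. Apply (3) to each net point with radius $2\varepsilon$. Since $Ln\le\delta d$ for large $n$, we obtain (5). ∎

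### B.2 A PEFT Method Attaining the Exponent

*Proof of Theorem 2.* Choose positive integers $p,m$ with $\gamma<p/m<\kappa/(1-\kappa)$, and put $q=p+m$. Then $p/q<\kappa$. Let $B$ be the largest odd integer with $B^m\le D$. We may assume that $B$ is large, since for bounded $D$ the choice $g=0$ gives error at most $C$. Put $a=2\pi/B$, and let $T_j$ be the Chebyshev polynomial defined by $T_j(\cos\phi)=\cos j\phi$.

*One parameter.* We start from a Lissajous curve. For any $u_0,\dots,u_m\in[-1,1]$ there is $t$ with
$$T_{B^m}(t)=u_m,\qquad |T_{B^j}(t)-u_j|\le a\quad(0\le j<m). \tag{6}$$
To see this, choose $\phi_0$ with $\cos\phi_0=u_0$. Then successively choose $\phi_j$ within $\pi B^{-j}$ of $\phi_{j-1}$ with $\cos(B^j\phi_j)=u_j$. We have $B^j|\phi_m-\phi_j|\le\pi/(B-1)\le a$, so $t=\cos\phi_m$ works.

*One block.* Let $Q:\mathbb R^p\to\mathbb R^q$ have the coordinates
$$T_{B^m}(t_i)\quad(1\le i\le p),\qquad \sum_{i=1}^pa^{i-1}T_{B^j}(t_i)\quad(0\le j<m).$$
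It is an odd map of degree $B^m$. Given a target in $[-1,1]^q$, use (6) to choose $t_1$ that matches the first coordinate exactly and the last $m$ coordinates within $a$. The $m$ residuals, divided by $a$, lie in $[-1,1]$. Choose $t_2$ to match the second coordinate exactly and these rescaled residuals within $a$, and continue. After $p$ steps, every coordinate is matched within $a^p$.

To approximate a standard Gaussian vector in $\mathbb R^q$, clip its coordinates at $\pm K$, where $K=2\sqrt{p\log B}$, and approximate the result by a point in the image of $KQ$. The clipping error has second moment at most $e^{-K^2/2}=B^{-2p}$. Each coordinate of the total error therefore has second moment at most
$$\varepsilon^2:=CB^{-2p}\log B ,$$
and a finite fourth moment. Since $Q$ is odd, we may define the rule on a half-space and extend it oddly. The error is then centered.

*The network.* Split every row of every $G_l$ into $\lfloor n/q\rfloor$ blocks of length $q$. Parametrize each block by $KQ$ and each leftover entry by a free parameter, and multiply by $\tau/\sqrt n$. This defines $g$, with $k\le Ln(pn/q+q)\le\kappa d$ for large $n$.

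In each layer, the errors at a given position within the blocks form an $n\times\lfloor n/q\rfloor$ matrix with i.i.d. centered entries. By [21], such a matrix with entry variance $v^2$ and finite fourth moment has norm $(1+q^{-1/2}+o(1))v\sqrt n$ in probability. So w.h.p. the approximating weights satisfy $\|W_l'-W_l\|\le3q\tau\varepsilon$. In particular, $\|W_l'\|\le M+4\tau$ for large $B$, and we may restrict the family to parameters satisfying (b). Induction over the layers bounds the output error by $C\varepsilon$. Finally, $\varepsilon\le CD^{-\gamma}$ because $p/m>\gamma$. ∎

### B.3 Small Families Miss Most of FFT

*Proof of Theorem 3.* We prove (3) with $3\delta$ in place of $\delta$, for $\delta<1/3$. Let $X$ consist of $N=An$ independent inputs $x_1,\dots,x_N$. Put
$$Z_l=z_l(X),\qquad H_l=h_l(X),\qquad \Pi=I-\tfrac1N\mathbf 1\mathbf 1^\top,\qquad \mu_l=\tfrac1NZ_l\mathbf 1,\qquad \widehat F=\tfrac1N\sum_aF_{x_a}.$$
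For $\eta,\rho\in(0,1)$, let $S$ be the set of $z\in\mathbb R$ such that
$$|\sigma(u)-\sigma(z)-\sigma'(z)(u-z)|\le\eta|u-z|\quad\text{whenever }|u-z|\le\rho .$$
For fixed $\eta$, this set increases to a set of full measure as $\rho\downarrow0$. We will choose constants in the order $c_0,A,\eta,\rho$.

Call the pair $(\theta,X)$ *regular* if:

- **(R1)** $\|W_l\|\le C_0$, $\|H_l\Pi\|\le C_0\sqrt N$ and $|Z_l|,|H_l|\le C_0\sqrt{nN}$ for all $l$;
- **(R2)** at most $\delta d$ eigenvalues of $\widehat F$ are smaller than $c_0$;
- **(R3)** the set $\mathcal I$ of positions at which an entry of $Z_1,\dots,Z_L$ lies outside $S$ has size at most $\delta d$.

Let $\mathcal G=\{\theta:\mathbb P_X((\theta,X)\text{ is regular})\ge3/4\}$.

**Step 1: $\mathcal G$ has high probability.** By (4), (T1) and (T2), condition (R1) holds w.h.p., with $C_0$ independent of $A$. Here we use that subtracting the mean from each column does not change $H_l\Pi$.

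By Theorem 4, choose $c_0$ so that w.h.p. at most $\delta d/2$ eigenvalues of $F$ are smaller than $2c_0$. The matrix $F_x$ has rank at most $n$ and norm at most $C\sum_l|h_{l-1}(x)|^2$. Therefore
$$\mathbb E_X|\widehat F-F|^2\le\frac{\mathbb E_x|F_x|^2}{N}\le\frac{Cn^2}{A}.$$
At most $|\widehat F-F|^2/c_0^2$ eigenvalues of $\widehat F-F$ are smaller than $-c_0$. By Markov's inequality, for a large constant $A\ge L$, condition (R2) fails with $X$-probability at most $1/10$.

For (R3), let $\eta$ be given and put $\delta'=\delta/(30A)$. By Theorem 4 and (T1), $c\sqrt n\le|h_{l-1}(x)|\le C\sqrt n$ w.h.p. over $(\theta,x)$. Given such an $x$ and the earlier layers, the coordinates of $z_l(x)$ are independent Gaussians with bounded densities and bounded average second moment. For any $K>0$, the expected fraction outside $S$ is thus at most
$$C/K^2+C\operatorname{Leb}([-K,K]\setminus S).$$
Choose $K$, and then $\rho$, to make this at most $\delta'$. By Hoeffding's inequality, the fraction is at most $2\delta'$ w.h.p. over $(\theta,x)$. So w.h.p. over $\theta$, its $x$-average is at most $3\delta'$ in every layer. For such $\theta$, condition (R3) fails with $X$-probability at most $3\delta'A/\delta=1/10$. Hence $\mathbb P(\mathcal G)\to1$.

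**Step 2: cells.** Fix $X$ and $\varepsilon\le1$. Partition the $\theta$ for which $(\theta,X)$ is regular into cells, so that any two members of a cell have:

- the same set $\mathcal I$;
- corresponding entries of $Z_l$ within $\rho$, and of $\sigma'(Z_l)$ within $\eta$;
- matrices $W_l$, and matrices $H_l\Pi/\sqrt N$, within $\eta$ in operator norm;
- vectors $\mu_l$ within $\varepsilon\sqrt n$.

By (R1), (T3) and $nN=O(d)$, at most $C^d\varepsilon^{-Ln}$ cells are needed.

**Step 3: linearization within a cell.** Fix a member $\theta^*$ of a cell, and let $\theta,\theta'$ be any two members. Write $\Delta_l=W_l'-W_l$, $\dot Z_l=Z_l'-Z_l$, $\dot H_l=H_l'-H_l$ and $t=|\Delta|+\varepsilon\sqrt n$. From $Z_l=W_lH_{l-1}\Pi+\mu_l\mathbf 1^\top$ we get
$$\dot Z_l=\Delta_lH_{l-1}\Pi+W_l'\dot H_{l-1}\Pi+(\mu_l'-\mu_l)\mathbf 1^\top .$$
Also $\dot H_0=0$ and $|\dot H_l|\le|\dot H_{l-1}|+|\dot Z_l|$. Induction gives $|\dot Z_l|,|\dot H_l|\le C_1\sqrt N\,t$. Here and below, $C_1$ denotes a constant depending only on $C_0$ and $L$.

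Replace $H_{l-1}\Pi$ and $W_l'$ by their values at $\theta^*$. Removing $\Pi$ then changes the expression by a matrix of the form $\beta\mathbf 1^\top$. For entries outside $\mathcal I$, use the definition of $S$ and the closeness of the slopes. We obtain
$$\begin{aligned}
\dot Z_l&=\Delta_lH^*_{l-1}+W_l^*\dot H_{l-1}+\beta_l\mathbf 1^\top+E_l,\\
\dot H_l&=\lambda\dot H_{l-1}+\sigma'(Z_l^*)\circ\dot Z_l+O_l+E_l' .
\end{aligned}$$
Here $\circ$ is the entrywise product, $\beta_l\in\mathbb R^n$, the matrices $O_l$ are supported on $\mathcal I$, and $|E_l|,|E_l'|\le C_1\eta\sqrt N\,t$.

This is a linear recursion whose coefficients depend only on $\theta^*$. Solving it gives
$$\dot H_L=\mathcal J\Delta+v+E,\qquad v\in V,\qquad |E|\le C_1\eta\sqrt N\,t. \tag{7}$$
Column $a$ of $\mathcal J\Delta$ is $\sum_lJ_l^*(x_a)\Delta_lh^*_{l-1}(x_a)$, so $\mathcal J^\top\mathcal J=N\widehat F(\theta^*)$. The subspace $V$ consists of the responses to all possible $\beta_l$ and $O_l$. It does not depend on $\theta,\theta'$, and $\dim V\le\delta d+Ln$. We fix $\eta$ so that $C_1\eta\le\sqrt{c_0}/2$ in (7).

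Let $P$ be the projection onto $V^\perp$. Let $U$ be the span of the eigenvectors of $\mathcal J^\top P\mathcal J$ with eigenvalue below $c_0N$. By (R2), $\dim U\le2\delta d+Ln$. Write $\Delta_U$ for the projection of $\Delta$ onto $U$. Applying $P$ to (7) yields
$$|\Delta-\Delta_U|\le\frac{|\dot H_L|}{\sqrt{c_0N}}+\frac t2,\qquad\text{hence}\qquad |\Delta|\le2|\Delta_U|+\frac{2|\dot H_L|}{\sqrt{c_0N}}+\varepsilon\sqrt n. \tag{8}$$

**Step 4: volume.** Fix $Y\in\mathbb R^{n\times N}$, and consider the members of one cell with $|f_\theta(X)-Y|\le\varepsilon\sqrt{nN}$. Their weight vectors have norm at most $C\sqrt n$. Split them into at most $(C/\varepsilon)^{\dim U}$ groups whose projections onto $U$ have diameter at most $\varepsilon\sqrt n$. By (8), each group has diameter at most $C\varepsilon\sqrt n$.

The density of (1) is at most $(n/2\pi\tau^2)^{d/2}$, and a ball of radius $r$ in $\mathbb R^d$ has volume at most $(2\pi er^2/d)^{d/2}$. So each group has probability at most $(C\varepsilon)^d$. Sum over groups and cells, and use $2Ln\le\delta d$. This gives
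$$\mathbb P_\theta\big((\theta,X)\text{ regular},\ |f_\theta(X)-Y|\le\varepsilon\sqrt{nN}\big)\le C^d\varepsilon^{(1-3\delta)d}. \tag{9}$$
The same inequality is trivial for $\varepsilon>1$.

**Step 5: from samples to the population.** We may replace $\mathcal H$ by a countable dense subfamily. Suppose that $\theta\in\mathcal G$ and $\|f_\theta-u\|_{L^2}<\varepsilon$ for some $u\in\mathcal H$. By Markov's inequality, with $X$-probability at least $1/2$ the pair $(\theta,X)$ is regular and $|f_\theta(X)-u(X)|\le2\varepsilon\sqrt{nN}$. In that case $|u(X)|\le(C_0+2)\sqrt{nN}$. So $f_\theta(X)$ is within $3\varepsilon\sqrt{nN}$ of one of at most $\mathcal N(\mathcal H,\varepsilon)$ centers, which depend on $X$ but not on $\theta$. By Fubini's theorem and (9), the left side of (3) is at most $2C^d(3\varepsilon)^{(1-3\delta)d}\mathcal N(\mathcal H,\varepsilon)$. ∎

### B.4 Almost Every Weight Direction Matters

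We treat the forward features and the backward Jacobians separately, and then show that they determine the bulk of $F$.

**Lemma 2.** Consider $m\le Cn$ vectors in a Hilbert space whose Gram matrix has norm at most $C$. Suppose that all but $\delta n$ of them are at distance at least $c$ from the span of their predecessors. Then at most $2\delta n$ eigenvalues of the Gram matrix are below some $c'=c'(c,C,\delta)>0$.

*Proof.* Assume $c\le1\le C$. The Gram determinant of the good vectors is the product of their successive squared distances, so it is at least $c^{2m}$. If their Gram matrix had more than $\delta n$ eigenvalues below $c'<1$, this determinant would be at most $(c')^{\delta n}C^m$. That is impossible for small $c'$. Interlacing accounts for the deleted vectors. ∎

*A decomposition of one layer.* Condition on the layers before $l$, and suppose that $\operatorname{tr}\operatorname{Cov}(h_{l-1})\ge cn$. Let $w$ be a unit vector with $\mathbb Eh_{l-1}\in\mathbb Rw$. Condition also on $G_lw$, whose norm is at most $3\sqrt n$ w.h.p. Then
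$$z_{l,i}(x)=y_i(x)+\langle\xi_i,q(x)\rangle,\qquad q(x)=\frac{\tau}{\sqrt n}(I-ww^\top)h_{l-1}(x). \tag{10}$$
The function $y$ is fixed by the conditioning, and $|y(x)|\le C(|h_{l-1}(x)|+\sqrt n)$. Since $q\perp w$, the $\xi_i$ may be taken to be independent standard Gaussians in $\mathbb R^n$.

The vector $q$ is centered and $Cn^{-1/2}$-Lipschitz in $\zeta$, and $c\le\mathbb E|q|^2\le C$. Hence $s:=\mathbb E|q|$ lies in $[c,C]$. By (T1),
$$|q(x)|-s\ \text{ and }\ \langle u,q(x)\rangle\ \ (|u|=1)\ \text{ are subgaussian with variance proxy }C/n. \tag{11}$$

**Lemma 3.** Let $\Sigma$ be the covariance matrix of $(h_0,\dots,h_{L-1})\in\mathbb R^{Ln}$. For every $\delta>0$ there is $c>0$ such that w.h.p. at most $\delta n$ eigenvalues of $\Sigma$ are below $c$. Also, w.h.p. $\operatorname{tr}\operatorname{Cov}(h_l)\ge cn$ for $0\le l\le L$.

*Proof.* We work with scalar functions of $x$ and the inner product $\mathbb E_x[uv]$. Let $V_{l,i}$ be the span of the constants, the coordinates of $h_0,\dots,h_{l-1}$, and $h_{l,1},\dots,h_{l,i-1}$. We prove the following by induction on $l$.

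> For every $\delta>0$ there is $c>0$ such that w.h.p. $\operatorname{dist}(h_{l,i},V_{l,i})\ge c$ for all but $\delta n$ indices $i$.

This claim gives the trace bound for layer $l$, by taking $\delta=1/2$. Together with Lemma 2, it gives the assertion about $\Sigma$. For $l=0$ it follows from $\operatorname{Cov}(x)\succeq M^{-2}I$.

For $l\ge1$, the induction hypothesis allows us to use (10). All but $\delta n/2$ indices satisfy $\mathbb E_xy_i^2\le C/\delta$. Fix such an $i$ and condition on $\xi_1,\dots,\xi_{i-1}$. This fixes $V=V_{l,i}$, whose dimension is $O(n)$. Since $h_{l-1,i}\in V$, the distance in question is that of
$$\varphi_\xi(x)=\sigma\big(y_i(x)+\langle\xi,q(x)\rangle\big),\qquad \xi=\xi_i .$$
For each $x$, let $\psi_\xi(x)$ be $\varphi_\xi(x)$ minus its projection in $L^2(\xi)$ onto the affine functions of $\xi$. Let $\mathcal K$ be the integral operator with kernel $\mathcal K(x,x')=\mathbb E_\xi\psi_\xi(x)\psi_\xi(x')$. Projections in $\xi$ commute with projections in $x$, so
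$$\mathbb E_\xi\operatorname{dist}(\varphi_\xi,V)^2\ge\mathbb E_\xi\operatorname{dist}(\psi_\xi,V)^2\ge\operatorname{tr}\mathcal K-\sqrt{\dim V}\,\|\mathcal K\|_{HS}. \tag{12}$$

For the trace, note that $\mathcal K(x,x)=\nu(y_i(x),|q(x)|)$, where
$$\nu(y,t)=\min_{\alpha,\beta}\mathbb E\big(\sigma(y+tZ)-\alpha-\beta Z\big)^2,\qquad Z\sim N(0,1).$$
This function is continuous. It is positive for $t>0$ because $\sigma$ is not affine. By Markov's inequality and (11), the pair $(y_i(x),|q(x)|)$ lies in a fixed compact subset of $\mathbb R\times(0,\infty)$ with probability at least $1/2$. Hence $\operatorname{tr}\mathcal K\ge c$.

For the Hilbert–Schmidt norm, let $x'$ be an independent input, put $q'=q(x')$, and let $\omega$ be the cosine of the angle between $q$ and $q'$. The Hermite expansion of $\psi_\xi(x)$ in $\langle\xi,q\rangle/|q|$ starts at degree two. Its coefficients $a_j(x)$ satisfy $\sum_ja_j(x)^2\le|q|^2$, by (T1). Thus
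$$|\mathcal K(x,x')|=\Big|\sum_{j\ge2}a_j(x)a_j(x')\omega^j\Big|\le\omega^2|q||q'| ,$$
and the kernel vanishes if $q$ or $q'$ is zero. When $|q|\ge s/2$, this gives $\mathcal K(x,x')^2\le C\langle q,q'/|q'|\rangle^4|q'|^2$, whose expectation is $O(n^{-2})$ by (11). The event $|q|<s/2$ contributes $O(e^{-cn})$. So $\|\mathcal K\|_{HS}=O(1/n)$.

The right side of (12) is therefore at least $c-O(n^{-1/2})$. The function $\xi\mapsto\operatorname{dist}(\varphi_\xi,V)$ is $Cn^{-1/2}$-Lipschitz by (11), so its variance is $O(1/n)$. It exceeds a positive constant with probability $1-O(1/n)$. The expected number of failures among the indices considered is $O(1)$, which proves the claim. ∎

**Lemma 4.** Let $\Gamma_l=\mathbb E_xJ_l(x)^\top J_l(x)$. For every $\delta>0$ there is $c>0$ such that w.h.p. at most $\delta n$ eigenvalues of $\Gamma_l$ are below $c$.

*Proof.* Since $\sigma$ is Lipschitz and not constant, there is $c_*>0$ such that $\{|\sigma'|\ge c_*\}$ has positive measure. Call neuron $(l,i)$ *active* at $x$ if $|\sigma'(z_{l,i}(x))|\ge c_*$. Let $x_1,\dots,x_m$ be independent inputs, with $m$ constant. In Steps 1 and 2, probabilities are over both $\theta$ and these inputs.

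**Step 1: activity.** We claim that, given $\delta$ and $m_1$, there is $m$ such that w.h.p. all but $\delta n$ neurons of layer $l$ are active at $m_1$ or more of the inputs.

Use (10). W.h.p. $|y(x_a)|^2\le Cn$ for every $a$. So there is $K$, depending on $\delta$ but not on $m$, such that all but $\delta n/2$ indices $i$ have $|y_i(x_a)|\le K$ for at least half of the $a$. By (11), the Gram matrix of the $q(x_a)$ is $s^2I_m+o(1)$ w.h.p. Given such inputs, $(\langle\xi_i,q(x_a)\rangle)_{a\le m}$ is within $o(1)$ of $N(0,s^2I_m)$ in total variation.

Uniformly over $|y|\le K$ and $s\in[c,C]$, we have $\mathbb P(|\sigma'(y+sZ)|\ge c_*)\ge p$ for some $p>0$. Choose $m$ with $\mathbb P(\operatorname{Bin}(\lfloor m/2\rfloor,p)<m_1)\le\delta/4$. The $\xi_i$ are independent, so Hoeffding's inequality proves the claim.

**Step 2: finitely many inputs suffice.** We prove the following by downward induction on $l$.

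> For every $\delta>0$ there are $m$ and $c>0$ such that w.h.p. at most $\delta n$ eigenvalues of $\sum_{a\le m}J_l(x_a)^\top J_l(x_a)$ are below $c$.

For $l=L$, this is Step 1 with $m_1=1$. Let $l<L$ and $\delta<1/2$. Take $m_1,c_1$ from the statement for $l+1$, and then take $m$ from Step 1.

We first separate the later weights from the slopes. For $j>l$, let $P_j$ project onto the span of $h_{j-1}(x_1),\dots,h_{j-1}(x_m)$. With independent Gaussian copies $G_j'$, put
$$\widetilde G_j=G_j(I-P_j)+G_j'P_j .$$
Given the inputs and all matrices of the earlier layers, $\widetilde G_j$ is standard Gaussian and independent of $G_jP_j$. The forward passes use $G_j$ only through $G_jP_j$. By induction on $j$, the $\widetilde G_j$ are therefore independent standard Gaussian matrices, jointly independent of all the forward passes on $x_1,\dots,x_m$.

Define $\widetilde J_j(x_a)$, for $j\ge l$, by using the matrices $\widetilde G$ in place of $G$ and keeping the original slope matrices. It differs from $J_j(x_a)$ by a matrix of rank at most $Lm$, and its norm is bounded w.h.p.

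Condition on the forward passes and on $\widetilde G_j$ for $j\ge l+2$. Stack $\widetilde J_l(x_1),\dots,\widetilde J_l(x_m)$ vertically. Column $i$ of the stack equals
$$u_i+\frac{\tau}{\sqrt n}M_i\widetilde G_{l+1}e_i ,$$
where $u_i$ is fixed and $M_i$ is the stack of the matrices $\sigma'(z_{l,i}(x_a))\widetilde J_{l+1}(x_a)$. These columns are conditionally independent.

The induction hypothesis holds w.h.p. for all $m_1$-element subsets of the inputs at once, since their number is bounded. So if neuron $(l,i)$ is active at $m_1$ inputs, then $M_i$ has at least $(1-\delta)n-O(1)$ singular values of size at least $c_*\sqrt{c_1}$. Suppose also that $i\le(1-2\delta)n$, and condition on the preceding columns. They span a space of dimension at most $(1-2\delta)n$. By the Eckart–Young theorem, the expected squared distance of column $i$ from this space is at least $\tau^2c_*^2c_1(\delta-o(1))$. The distance has variance $O(1/n)$ by (T1).

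Hence w.h.p. all but $4\delta n$ columns are at distance at least $c$ from the span of their predecessors. Apply Lemma 2 and undo the bounded-rank change. This proves the statement with $9\delta$ in place of $\delta$, which suffices.

**Step 3: the population matrix.** Take $m,c$ from Step 2. Suppose that $\Gamma_l$ has more than $2\delta n$ eigenvalues below $c/(4m)$, and let $P$ project onto their eigenvectors. By Markov's inequality, with probability at least $1/2$ over the inputs,
$$\operatorname{tr}\Big(P\sum_aJ_l(x_a)^\top J_l(x_a)\Big)<\frac c2\operatorname{rank}P .$$
This is incompatible with the event of Step 2. The supposition therefore has probability $o(1)$. ∎

*Proof of Theorem 4.* The trace bound is part of Lemma 3. Let $\bar h_l=h_l-\mathbb Eh_l$. With independent inputs $x,x'$, define
$$F^\circ[\Delta]=\mathbb E\Big|\sum_lJ_l(x)\Delta_l\bar h_{l-1}(x)\Big|^2,\qquad F^{\otimes}[\Delta]=\mathbb E\Big|\sum_lJ_l(x)\Delta_l\bar h_{l-1}(x')\Big|^2 .$$
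The forms $F$ and $F^\circ$ agree on the subspace where $\Delta_l\mathbb Eh_{l-1}=0$ for all $l$. Its codimension is at most $Ln$.

*Comparing $F^\circ$ with $F^\otimes$.* For neurons $j=(l,i)$ and $j'=(l',i')$, put $\chi_{jj'}(x)=\langle J_l(x)e_i,J_{l'}(x)e_{i'}\rangle$. The corresponding $n\times n$ block of $F^\circ-F^\otimes$, paired with a matrix $U$, equals
$$\operatorname{Cov}\big(\chi_{jj'},\ \bar h_{l-1}^\top U\bar h_{l'-1}\big).$$
By the Poincaré inequality and (4),
$$\operatorname{Var}\big(\bar h_{l-1}^\top U\bar h_{l'-1}\big)\le C\,\mathbb E\big(|U\bar h_{l'-1}|^2+|U^\top\bar h_{l-1}|^2\big)\le C|U|^2 .$$
So the block has squared Frobenius norm at most $C\,\mathbb E\chi_{jj'}^2$. The matrix $(\chi_{jj'}(x))$ has bounded operator norm and rank at most $n$. Summing over the blocks gives
$$|F^\circ-F^\otimes|^2\le Cn. \tag{13}$$

*A lower bound for $F^\otimes$.* Take $c$ from Lemmas 3 and 4. Put $B(x)=[J_1(x)\Delta_1,\dots,J_L(x)\Delta_L]$, so that $F^\otimes[\Delta]=\mathbb E\operatorname{tr}(B\Sigma B^\top)$. Impose two sets of linear conditions on $\Delta$:

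1. $\Delta_lv_{l-1}=0$ for all $l$ and every eigenvector $(v_0,\dots,v_{L-1})$ of $\Sigma$ with eigenvalue below $c$.
2. The columns of $\Delta_l$ are orthogonal to every eigenvector of $\Gamma_l$ with eigenvalue below $c$.

W.h.p. each set defines a subspace of codimension at most $\delta d$. Under the first, $B(x)$ annihilates the small eigenspaces of $\Sigma$. Under both,
$$F^\otimes[\Delta]\ge c\,\mathbb E|B(x)|^2=c\sum_l\operatorname{tr}(\Delta_l^\top\Gamma_l\Delta_l)\ge c^2|\Delta|^2 .$$

By (13), only $O(n)$ eigenvalues of $F^\circ-F^\otimes$ are below $-c^2/2$. Hence $F[\Delta]\ge c^2|\Delta|^2/2$ on a subspace of codimension at most $2\delta d+O(n)$. Since $n=o(d)$ and $\delta$ is arbitrary, the min-max principle completes the proof. ∎
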